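# Partial Backorder Inventory System: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Wei and Zhang (2024) proved that base-stock policies are asymptotically optimal, as the sale price grows, in an inventory system whose backlogged customers may abandon. We give a short, self-contained proof. Its main step is a one-period inequality for the square of the excess on-hand inventory. The proof is uniform in the customers' patience, and it replaces the exponential moment assumption on demand by a second moment, which we show to be necessary. The same bookkeeping gives the asymptotic optimality of $(s,q)$-policies when backorders are hidden. A separate hitting-time argument shortens the regret analysis of the associated learning algorithm.

## 1. Introduction

A customer who finds an empty shelf may wait for a while and then give up. Lim, Wei and Zhang (2024), henceforth LWZ, model this by letting each unserved customer stay for another period with probability $p$. Their *partial backorder system*, or **P**-system, includes lost sales ($p=0$) and full backlogging ($p=1$).

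The intermediate cases have a difficulty of their own, called *overshooting*. A base-stock policy orders for every waiting customer, and some of these customers leave before delivery. Inventory can therefore rise far above the base-stock level. We address three questions.

- (i) How much control of overshooting does asymptotic optimality require?
- (ii) Does the same argument work when backorders are hidden?
- (iii) Can learning be analyzed without geometric ergodicity estimates?

### 1.1. Main Results and Our Approach

Our main result, Theorem 1, contains the base-stock theorem of LWZ (their Theorem 2). Their proof bounds the overshoot by large-deviation estimates, places the profit between those of two backlogging systems, and compares the two newsvendor solutions. It rests on five propositions and a lemma.

Our proof starts from the fact that no policy earns more than the price $r$ times the mean demand. A high base-stock level, *held fixed* as $r\to\infty$, serves nearly all demand, and its holding cost does not depend on $r$. It therefore suffices to show that this holding cost is finite. One squared inequality and a telescoping sum do so. No auxiliary system, stationary distribution or result of LWZ is used.

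The remaining results are complements, and Theorem 1 does not depend on them. Proposition 1 shows that its moment condition is sharp. Theorem 2 gives LWZ's Theorem 4, on hidden backorders, under a first moment alone. Theorem 3 gives the regret rate of their Theorem 6, with the qualifications in Remark 2.

### 1.2. Brief Literature Review

**Stochastic Inventory Management:** Huh et al. (2009) proved the asymptotic optimality of base-stock policies under lost sales by comparison with backlogging systems. Bu et al. (2024) treat several related systems, including perishable inventory with partial backorders. These papers study ratios of *costs*, a finer criterion than the ratio of *profits* studied by LWZ and here.

The closest work is LWZ, whose proof is the only earlier one we know for this model. Our shortage bound in (4) is a familiar lead-time inequality, versions of which appear in their Proposition 1 and in the proof of their Theorem 4. Their Proposition 2 expresses the idea that overshoot is created by backlog and worn down by later demand. Squaring a recursion to bound a mean is a classical queueing device (Kingman 1962). Our contribution is to apply it directly to on-hand inventory, through (7), and to observe that the comparison systems can then be dropped.

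**Online Inventory Control and Bandits:** Combining Poisson's equation with the Azuma–Hoeffding inequality follows Agrawal and Jia (2019) and LWZ. Counting plays of suboptimal policies follows Auer et al. (2002). The demand pattern in the proof of Proposition 2 is adapted from LWZ.

### 1.3. Paper Structure and Notations

Sections 2 and 3 contain the model and the entire proof of the main theorem. Section 4 treats hidden backorders, Section 5 treats learning, and Section 6 concludes. The two propositions are proved in the Appendix.

We write $a_{[i,k]}=\sum_{j=i}^k a_j$, with empty sums equal to zero. Also, $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\mathbb I_{\{\cdot\}}$ is an indicator.

## 2. Modeling Framework and Preliminaries

### 2.1. Modeling Framework

Demands $D_1,D_2,\ldots$ are i.i.d. nonnegative integers with mean $d\in(0,\infty)$. The lead time is an integer $\tau\ge0$. Period $i$ begins in the nonnegative integer state
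$$X_i=(I_i,B_{i-1},Q_{i-\tau},\ldots,Q_{i-1}),\qquad I_iB_{i-1}=0,$$
which lists the on-hand inventory, the backlog and the outstanding orders. An order $Q_i$ is placed, $Q_{i-\tau}$ is delivered, and then $D_i$ occurs. Sales, leftover inventory and unmet demand are
$$S_i=(I_i+Q_{i-\tau})\wedge(B_{i-1}+D_i),\qquad I_{i+1}=I_i+Q_{i-\tau}-S_i,\qquad U_i=B_{i-1}+D_i-S_i. \tag{1}$$
Each of the $U_i$ unserved customers independently stays with probability $p\in[0,1]$. The number who stay is $B_i$, and $L_i=U_i-B_i$ are lost.

With price $r>0$ and holding cost $h>0$, the profit in period $i$ is $R_i=rS_i-hI_{i+1}$. A nonanticipative policy $\pi$ started at $X_1=\mathbf x$ earns
$$\mathcal C^\pi=\liminf_{N\to\infty}\frac1N\,\mathbb E R_{[1,N]}.$$

Call $Z_i=I_i+Q_{[i-\tau,i]}$ the *total stock* after ordering. The base-stock policy with integer level $s\ge0$ orders $Q_i=(s+B_{i-1}-I_i-Q_{[i-\tau,i-1]})^+$. Under this policy,
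$$Z_i\ge s+B_{i-1},\quad\text{with equality if }Q_i>0. \tag{2}$$

### 2.2. Some Sample-path Properties

The following facts hold under every policy. First, $S_{[1,N]}\le B_0+D_{[1,N]}$, so
$$\mathcal C^\pi\le rd. \tag{3}$$
Second, for $i>\tau$,
$$I_{i+1}\le Z_{i-\tau},\qquad U_i\le\big(B_{i-\tau-1}+D_{[i-\tau,i]}-Z_{i-\tau}\big)^+. \tag{4}$$
For the first bound, sum $I_{j+1}-I_j\le Q_{j-\tau}$ over $j=i-\tau,\ldots,i$. For the second, sum $U_j-I_{j+1}=B_{j-1}-I_j+D_j-Q_{j-\tau}$ over the same range and use $B_j\le U_j$. This gives $U_i-I_{i+1}\le B_{i-\tau-1}+D_{[i-\tau,i]}-Z_{i-\tau}$, and $U_i$ is the positive part of the left side.

For a given level $s$, put $W_i=(D_{[i-\tau,i]}-s)^+$ for $i>\tau$. Each $W_i$ has the distribution of
$$W(s)=(D_{[1,\tau+1]}-s)^+,$$
and $\mathbb EW(s)\to0$ as $s\to\infty$.

## 3. Asymptotically Optimal Policy for the P-system

**Theorem 1 (Asymptotic Optimality of Base-Stock Policies).** *Suppose $\mathbb ED_1^2<\infty$, and let $\alpha=\mathbb P[D_1\ge1]>0$. For every $p\in[0,1]$, initial state $\mathbf x$ and level $s$,*
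$$\mathcal C^s\ \ge\ r\big(d-\mathbb EW(s)\big)-h\Big(s+\frac{\mathbb E[W(s)^2]}{\alpha}\Big). \tag{5}$$
*Consequently, uniformly in $p$ and $\mathbf x$,*
$$\frac{\sup_s\mathcal C^s}{\sup_\pi\mathcal C^\pi}\to1\quad\text{as }r\to\infty .$$

*Proof.* **Sales.** By (1), (2) and (4), for $i>\tau$,
$$B_i\le U_i\le W_i,\qquad S_i\ge D_i-U_i\ge D_i-W_i. \tag{6}$$

**Inventory.** Let $J_i=(I_i-s)^+$ and take $i\ge i_0:=2\tau+2$. If a delivery arrives in period $i$, that is, if $Q_{i-\tau}>0$, then (4), (2) and (6) give
$$I_{i+1}\le Z_{i-\tau}=s+B_{i-\tau-1}\le s+W_{i-\tau-1}.$$
If none arrives, then $I_{i+1}\le(I_i-D_i)^+$. In either case,
$$J_{i+1}\le\max\big\{W_{i-\tau-1},\,(J_i-D_i)^+\big\}. \tag{7}$$
Every integer $j\ge0$ satisfies $((j-1)^+)^2\le j^2-j$. Squaring (7) therefore gives
$$J_{i+1}^2\le W_{i-\tau-1}^2+J_i^2-J_i\,\mathbb I_{\{D_i\ge1\}}.$$
All terms are integrable, because total stock increases only when an order is placed, so that (2) yields $I_i\le Z_i\le\max\{Z_1,\,s+B_0+D_{[1,i]}\}$. Since $D_i$ is independent of $J_i$, taking expectations and summing gives
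$$\alpha\sum_{i=i_0}^{N+1}\mathbb EJ_i\le \mathbb EJ_{i_0}^2+N\,\mathbb E[W(s)^2].$$
Together with $I_i\le s+J_i$ and (6), this proves (5).

**The limit.** Divide (5) by $rd$, let $r\to\infty$ with $s$ fixed, and then let $s\to\infty$. By (3), both $\sup_s\mathcal C^s/(rd)$ and $\sup_\pi\mathcal C^\pi/(rd)$ tend to one. The bounds involve neither $p$ nor $\mathbf x$. $\square$

**Remark 1.** Inequality (5) also gives rates and explicit levels. Let $Y=D_{[1,\tau+1]}$, and let $s$ be the newsvendor level for backorder cost $b$, the least integer with $\mathbb P[Y>s]\le h/(h+b)$. The Markov and Cauchy–Schwarz inequalities give
$$s^2\le\frac{h+b}{h}\,\mathbb EY^2,\qquad (\mathbb EW(s))^2\le\frac{h}{h+b}\,\mathbb EY^2 .$$
Thus every $b$ of order $r$, including LWZ's choice $b=r+\tau h$, has relative optimality gap $O(r^{-1/2})$. If $\mathbb Ee^{\gamma D_1}<\infty$ for some $\gamma>0$, then $\mathbb EW(s)=O(e^{-\gamma s})$, and the level $\lceil\gamma^{-1}\ln r\rceil$ has relative gap $O(r^{-1}\ln r)$.

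The moment condition cannot be weakened.

**Proposition 1.** *If $\tau\ge1$, $0<p<1$ and $\mathbb ED_1^2=\infty$, then $\mathcal C^s=-\infty$ for every level $s$ and every initial state.*

## 4. Partially Observed P-System

For the case of hidden backorders (the **POP**-system), LWZ introduced the $(s,q)$-policy
$$Q_i=\big(s+q\,\mathbb I_{\{I_i=0\}}-I_i-Q_{[i-\tau,i-1]}\big)^+ .$$
Their analysis uses ergodicity and assumes that demands $0$ and $1$ both have positive probability. Neither is needed for the following result.

**Theorem 2 (Asymptotic Optimality of $(s,q)$-Policies).** *Assume only $0<d<\infty$. For every $p\in[0,1]$ and every initial state,*
$$\frac{\sup_{s,q}\mathcal C^{(s,q)}}{\sup_\pi\mathcal C^\pi}\to1\quad\text{as }r\to\infty .$$

*Proof.* Take $q=0$. Then $s\le Z_i\le Z_1$ for all $i$, so $I_i\le Z_1$. For $i>\tau$, (4) gives $U_i\le B_{i-\tau-1}+W_i$, and hence
$$S_i\ge D_i-W_i+(B_{i-1}-B_{i-\tau-1}).$$
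Summed over $\tau<i\le N$, the bracketed terms telescope to at least $-B_{[0,\tau-1]}$, which is integrable. Therefore $\mathcal C^{(s,0)}\ge r(d-\mathbb EW(s))-hZ_1$. Take limits as in Theorem 1. $\square$

## 5. POP-System with Unknown Demand Distribution

Following LWZ, assume in this section that $p<1$, that $D_1\le\Lambda$, and that $\alpha_0=\mathbb P[D_1=0]$ and $\alpha_1=\mathbb P[D_1=1]$ are positive. The *arms* are the policies $a=(s,q)$ with integers $0\le s\le\underline s$ and $0\le q\le\underline q$.

Let $M=\underline s+\underline q$, and let $\mathcal X$ be the set of states with at most $M$ units on hand and on order. The system starts in $\mathcal X$, and every arm keeps it there. In particular, $R_i\in[-hM,rM]$. Constants below may depend on the instance and the algorithm's parameters, but not on the horizon $N$.

### 5.1. Bias of the $(s,q)$-Policy

The next proposition takes the place of the geometric ergodicity estimates.

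**Proposition 2.** *For each arm $a$, the profit $\mathcal C^a$ is the same for all initial states in $\mathcal X$. There are a constant $c$ and a function $v_a$ on $\mathcal X$ such that, for every state $\mathbf x$ with backlog $b$,*
$$\mathbb E^a_{\mathbf x}\big[R_1+v_a(X_2)\big]=\mathcal C^a+v_a(\mathbf x),\qquad |v_a(\mathbf x)|\le c\ln(2+b).$$

### 5.2. Algorithm and Regret Analysis

The algorithm of LWZ has parameters $\chi_1,\chi_2,\varepsilon_1,\varepsilon_2\ge0$ and $\delta\in(0,1)$. Each arm carries a sample size $T(a)$, initially $1$, and an estimate $\widetilde R(a)$, initially in $[-hM,rM]$. Epoch $\ell$, beginning after $\eta$ periods, proceeds as follows.

1. With $H=\chi_1+\chi_2\eta^\delta$ (and $H=0$ in the first epoch), set
$$\beta(a)=\frac{H}{T(a)}\Big(1+\sqrt{2(T(a)-1)\ln(2\cdot4^\ell)}\Big).$$
2. The index of $a=(s,q)$ is the average of $\widetilde R(a')+\beta(a')$ over its *neighbors*. These are the arms $a'=(s',q')$ with $T(a')\ge T(a)$, $|s'-s|\le\varepsilon_1/\max(1,\sqrt\eta)$ and $|q'-q|\le\varepsilon_2/\max(1,\sqrt\eta)$.
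3. Select an arm $a=(s,q)$ of largest index. On its $j$th selection, run it for $2^{j+1}$ periods.
4. Discard the initial periods of the epoch in which $Z_i>s+q$. If any periods remain, replace $T(a)$ by their number and $\widetilde R(a)$ by their average profit.

Let $\mathcal C^*=\max_a\mathcal C^a$, and define the expected regret $\mathsf{Rg}(N)=N\mathcal C^*-\mathbb ER_{[1,N]}$.

**Theorem 3.** *If $\chi_2>0$, then $\mathsf{Rg}(N)=O(\min\{N,\,N^{2\delta}\ln N\})$. In particular, $\mathsf{Rg}(N)=O(N^{1/2+\delta})$.*

*Proof.* The bound $O(N)$ holds because profits are bounded. Let $a_i$ be the arm used in period $i$. Up to period $N$ the backlog is at most $B_0+N\Lambda$. By Proposition 2,
$$\Delta_i=R_i-\mathcal C^{a_i}+v_{a_i}(X_{i+1})-v_{a_i}(X_i),\qquad i\le N,$$
are martingale differences of size $O(\ln N)$. The $v$-terms telescope within each epoch, and only $O(\ln N)$ epochs begin by period $N$. Hence
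$$\mathsf{Rg}(N)=\mathbb E\sum_{i=1}^N(\mathcal C^*-\mathcal C^{a_i})+O(\ln^2N). \tag{8}$$

For a large constant $c'$, the following both hold with probability $1-O(1/N)$:

- (a) $|\Delta_{[j,k]}|\le c'(\ln N)^{3/2}\sqrt{k-j+1}$ for all $1\le j\le k\le N$;
- (b) periods $1,\ldots,N$ contain no run of $\lceil c'\ln N\rceil$ zero demands.

Indeed, (a) follows from the Azuma–Hoeffding inequality and (b) from $\alpha_0<1$, each with a union bound. The exceptional event contributes $O(1)$ to (8), so assume (a) and (b).

By (a), every estimate in use satisfies $|\widetilde R(a)-\mathcal C^a|\le w/\sqrt{T(a)}$ with $w=O((\ln N)^{3/2})$. This includes the bounded initial estimates.

No order is placed in a discarded period. After $\tau$ such periods all stock is on hand, and each positive demand then removes at least one of at most $M$ units. By (b), each completed epoch discards $O(\ln N)$ periods. So when arm $a$ is selected, its new epoch has length at most $2T(a)+O(\ln N)$.

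Consider an epoch with $N^\delta\le\eta<N$. For large $N$, each arm is its own only neighbor, and $H\ge\chi_2N^{\delta^2}\ge w$. Thus, for every arm,
$$\frac{w}{\sqrt{T(a)}}\le\beta(a)=O\Big(N^\delta\sqrt{\ln N/T(a)}\Big).$$
An optimal arm has index at least $\mathcal C^*$, so the selected arm $a$ satisfies
$$\mathcal C^*\le\widetilde R(a)+\beta(a)\le\mathcal C^a+2\beta(a).$$
If $a$ is one of the finitely many suboptimal arms, this forces $T(a)$, and hence the epoch length, to be $O(N^{2\delta}\ln N)$. An epoch with $\eta<N^\delta$ has length at most $2N^\delta+4$.

The epoch lengths of an arm double, so their sum is at most twice the largest. Suboptimal arms are therefore used for $O(N^{2\delta}\ln N)$ periods, and (8) completes the proof. $\square$

**Remark 2.** LWZ choose $\chi_1$ and $\chi_2$ from ergodicity constants of the unknown system, whereas any $\chi_2>0$ works here. Their choice has $\chi_2>0$ when $p>0$. At $p=0$ it has $\chi_2=0$, and Theorem 3 requires a positive value instead. Our constant depends on the smallest positive gap $\mathcal C^*-\mathcal C^a$, so the result is a bound for each fixed instance and is not a minimax bound.

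## 6. Conclusions

For the profit ratio, asymptotic optimality requires only that a fixed policy serve almost all demand at a finite holding cost. Under a base-stock policy, recursion (7) gives this finiteness whenever demand has a second moment. With a positive lead time and $0<p<1$, that condition is also necessary. A policy that ignores the backlog keeps its stock bounded and needs only a first moment.

## Appendix. Proofs

*Proof of **Proposition 1**.* Suppose $\mathcal C^s>-\infty$. The Cesàro means of $\mathbb ES_i$ are bounded, so those of $\mathbb EI_i$ are bounded too. Since $Q_{i-\tau}\le I_{i+1}+S_i$, the same holds for $\mathbb EQ_i$, and hence for $\mathbb EO_i$, where $O_i=Z_i-B_{i-1}-s\ge0$ is the overshoot. In particular, $\liminf_N\mathbb EO_{N+2}/N=0$.

By (1) and the ordering rule, $O_{i+1}=(O_i+L_i-D_i)^+$. For an integer $m\ge0$, checking the cases $O_i>m$ and $O_i\le m$ gives
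$$(L_i-D_i-m)^+\le(O_{i+1}-m)^+-(O_i-m)^++D_i\,\mathbb I_{\{O_i>m\}}. \tag{A-1}$$

For $i\ge2$, let $A_i=I_{i-1}+Q_{i-1-\tau}+Q_{i-\tau}$. Because $\tau\ge1$, $A_i$ is independent of $D_{i-1}$. By (1), $U_{i-1}\ge D_{i-1}-A_i$ and $U_i\ge B_{i-1}-A_i$. With $\theta=p(1-p)>0$, it follows that
$$\mathbb E[L_i-D_i\mid D_{i-1}]\ge(1-p)\big(p(D_{i-1}-\mathbb EA_i)-\mathbb EA_i\big)-d\ge\theta D_{i-1}-(d+\mathbb EA_i).$$
Let $c$ bound the Cesàro means of $d+\mathbb EA_i$. Jensen's inequality, applied conditionally and then to the average over $i$, gives
$$\frac1N\sum_{i=2}^{N+1}\mathbb E(L_i-D_i-m)^+\ge\mathbb E(\theta D_1-c-m)^+ .$$

Now take expectations in (A-1), average over $i$, and sum over $0\le m<k$. Since $D_i$ is independent of $O_i$,
$$\sum_{m=0}^{k-1}\mathbb E(\theta D_1-c-m)^+\le\frac{k\,\mathbb EO_{N+2}}N+\frac dN\sum_{i=2}^{N+1}\mathbb EO_i .$$
Taking the lower limit in $N$ bounds the left side independently of $k$. But $\sum_{m\ge0}(y-m)^+\ge(y^+)^2/2$ for all real $y$. Hence $\mathbb ED_1^2<\infty$, a contradiction. $\square$

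*Proof of **Proposition 2**.* Fix $a=(s,q)$. Put $y_0=\max(s,1)$ if $s+q\ge1$, and $y_0=0$ otherwise. Let $\mathbf z=(y_0,0,\ldots,0)$ and $\sigma=\min\{n\ge1:X_{n+1}=\mathbf z\}$. We first show that, uniformly over $\mathbf x\in\mathcal X$,
$$\mathbb E_{\mathbf x}\sigma=O(\ln(2+b)). \tag{A-2}$$

Let $\kappa=\ln(2/(1+p))>0$. By Jensen's inequality, there is an integer $b_0$ such that, whenever $b>b_0$,
$$\mathbb E_{\mathbf x}\ln(1+B_1)\le\ln\big(1+p(b+\Lambda)\big)\le\ln(1+b)-\kappa .$$
By optional stopping, the expected time until the backlog is at most $b_0$ is at most $\kappa^{-1}\ln(1+b)$.

From a state with backlog at most $b_0$, suppose that the next $\tau+2$ demands are zero and that all unserved customers leave in the first of these periods. After the second order, the total stock is some $y\in[y_0,M]$. For the rest of these periods nothing is sold and the order-up-to target cannot rise, so no further order is placed. The system thus reaches $(y,0,\ldots,0)$. A further $y-y_0$ unit demands trigger no orders and lead to $\mathbf z$.

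So, with $m=\tau+2+M$, an attempt of $m$ periods visits $\mathbf z$ with probability at least $\epsilon=(1-p)^{b_0}(\alpha_0\wedge\alpha_1)^m$. A failed attempt leaves a backlog of at most $b_0+m\Lambda$. We then wait until the backlog is at most $b_0$ and try again. The expected number of attempts is at most $1/\epsilon$, so
$$\mathbb E_{\mathbf x}\sigma\le\frac{\ln(1+b)}\kappa+\frac1\epsilon\Big(m+\frac{\ln(1+b_0+m\Lambda)}\kappa\Big),$$
which is (A-2).

Define
$$g=\frac{\mathbb E_{\mathbf z}R_{[1,\sigma]}}{\mathbb E_{\mathbf z}\sigma},\qquad v_a(\mathbf x)=\mathbb E_{\mathbf x}\sum_{i=1}^\sigma(R_i-g).$$
Then $|v_a(\mathbf x)|\le(r+h)M\,\mathbb E_{\mathbf x}\sigma$, which gives the stated bound. Since $v_a(\mathbf z)=0$, conditioning on the first period gives $v_a(\mathbf x)=\mathbb E_{\mathbf x}[R_1-g+v_a(X_2)]$. Iterating,
$$\mathbb E_{\mathbf x}R_{[1,N]}=Ng+v_a(\mathbf x)-\mathbb E_{\mathbf x}v_a(X_{N+1})=Ng+O(\ln N).$$
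Hence $\mathcal C^a=g$ for every initial state in $\mathcal X$. $\square$
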